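# Locally Private Community Detection in $h$-uniform Hypergraphs: A Dichotomy and a Budget-Independent Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact recovery in two-community $h$-uniform stochastic block models when there is no trusted curator. Each node knows its own hyperedges, the nodes communicate publicly over several rounds, and the transcript must be $\epsilon$-hyperedge differentially private. For constant $\epsilon$ and $o(\log n)$ rounds we prove a dichotomy covering all symmetric kernels. If the kernel has a pairwise component, polylogarithmic average degree suffices. Otherwise degree $n^{1-o(1)}$ is necessary and degree $O(n)$ suffices, whereas a curator needs only $O(\log n)$. If the lowest Fourier order $k$ of the kernel is at least six, the threshold for any fixed number of rounds greater than one is sharp. It equals the degree at which a single node can weakly recover the communities from its own hyperedges, and it is the same for all budgets from $n^{-1/(2k)}$ to nearly $(k-4)\log n$. At logarithmic degree, the budget must be at least $(k-2-o(1))\log n$. The converses are information-theoretic and allow every hyperedge to be used by all of its members.

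## 1 Introduction

Community detection groups the nodes of a network according to their interactions. When an interaction involves several parties, the network is a hypergraph, and each hyperedge is a sensitive record. Zahedi Moghaddam and Nosratinia [1] formulated hyperedge differential privacy (DP) for this problem and gave sufficient conditions for exact recovery. Their stability-based and sampling-based mechanisms work with a constant budget, but need a curator who sees the whole hypergraph. Randomized response needs no curator, but its budget grows like $\log n$.

This leaves two questions. Is the growing budget a defect of randomized response, or the price of having no curator? And does privacy behave differently on hypergraphs than on graphs? We show that the answers depend on whether the communities are visible in pairs of nodes.

### 1.1 Contribution

We let the probability of a hyperedge be any function of how its nodes split between two interchangeable communities. The *order* $k$ is the smallest number of labels that carry information about the presence of a hyperedge. It is even, and the model of [1] has $k=2$. Table 1 lists the results in terms of the average degree $d$.

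**Table 1.** Exact recovery under hyperedge DP. Here $\gamma>0$ is any constant.

| Scenario | Order | Budget | Result |
|---|---|---|---|
| Curator | any | constant | $d=O(\log n)$ suffices |
| Local, $o(\log n)$ rounds | $k=2$ | constant | $d=\log^3n$ suffices |
| Local, $o(\log n)$ rounds | $k\ge4$ | constant | threshold $d=n^{1-o(1)}$ |
| Local, $R\ge2$ rounds, $R$ fixed | $k\ge6$ | $n^{-1/(2k)}\le\epsilon\le(k-4-\gamma)\log n$ | sharp threshold $d_n^*=\Theta(n)$ |
| Local, $o(\log n)$ rounds | $k\ge4$ | $\epsilon\le(k-2-\gamma)\log n$ | impossible at $d=\Theta(\log n)$ |

The threshold $d_n^*$ is defined without reference to privacy, by what one node can learn alone. Just above it, the network recovers every label. Just below it, the transcript is asymptotically independent of the labels, although the nodes together hold about $n/\log n$ times as many hyperedges as a curator needs.

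The main result is the converse, Theorem 1. Its difficulty is that each hyperedge is seen by $h$ nodes, so the inputs are dependent even given the labels. The proof uses the fact that the effect of a few hyperedges on the likelihood of a transcript can be computed by their members. A round can therefore reveal information only if a small group of nodes could predict parities of labels before that round. We turn this into an induction on high-order derivatives of the transcript distribution.

### 1.2 Related Works

#### 1.2.1 Recovery thresholds in hypergraphs

Kim, Bandeira and Goemans [2] found the non-private exact recovery threshold of the model used in [1]. The order $k$ corresponds to the distribution complexity of Feldman, Perkins and Vempala [3], whose lower bounds at about $n^{k/2}$ constraints apply to statistical algorithms. Our nodes may compute arbitrary functions of their data.

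#### 1.2.2 Community detection under differential privacy

Recovery in graphs with a curator is studied in [4]–[6]. Without a curator, Hehir, Slavković and Niu [7] analyze randomized response, and Suppakitpaisarn and Mukherjee [8] use interactive power iteration on well-clustered graphs of degree $\tilde\Omega(\sqrt n)$. Mandal and Nandy [9] treat locally private estimation of degree parameters in hypergraphs. We know of no earlier converse for interactive locally private community detection in hypergraphs.

#### 1.2.3 Lower bounds for local protocols

Our privacy model is the hypergraph form of local edge DP [10], [11]. Lower bounds and the role of interaction in that model have been studied for subgraph counting [11], [12]. For parties with independent inputs, the closest results are those of Braverman et al. [13] on distributed estimation and of Dudeja and Hsu [14] on tensor PCA. Part (c) of Theorem 1 uses the Hellinger inequality of [13], [15], which requires independent inputs. We also use counting in the style of the low-degree method [16] and the blowing-up idea of [17].

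## 2 Problem Settings

### 2.1 $h$-HSBM and exact recovery

Fix $h\ge3$. Let $\mathcal V=\{1,\dots,n\}$ and $\mathcal W=\binom{\mathcal V}{h}$, and identify a hypergraph $H$ with a subset of $\mathcal W$. For sign vectors, write $\sigma^S=\prod_{v\in S}\sigma_v$ and $\rho(z,\sigma)=\langle z,\sigma\rangle/n$. A bar denotes the average of the coordinates of a vector.

A *kernel* is a fixed nonzero function $f:\{\pm1\}^h\to[-1,\infty)$ of mean zero that is invariant under permutations and under a global sign change. The labels $\sigma\in\{\pm1\}^n$ are uniform. Given $\sigma$, hyperedges occur independently with

$$\Pr(w\in H\mid\sigma)=p(1+f_w),\qquad f_w=f\big((\sigma_v)_{v\in w}\big),\qquad p=\frac{d}{\binom{n-1}{h-1}},\qquad d\ge1 .$$

In the *null model*, every hyperedge has probability $p$.

**Definition 1.** An estimator achieves *exact recovery* if it equals $\sigma$ or $-\sigma$ with probability $1-o(1)$.

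**Definition 2.** Write $f(x)=\sum_{S\subseteq[h]}\hat f_{|S|}x^S$. The *order* $k$ is the least $j$ with $\hat f_j\ne0$.

**Example 1.** If in-cluster hyperedges have one probability and all others a smaller one, as in [1], then $k=2$. For even $h$, the parity kernel $f(x)=\frac12x_1\cdots x_h$ has $k=h$.

For $U\subseteq\mathcal V$, let $\mathcal W_U$ be the set of potential hyperedges meeting $U$, and let $H_U=H\cap\mathcal W_U$. We call $H_u=H_{\{u\}}$ the *link* of $u$.

**Definition 3.** The *link threshold* $d_n^*$ is the infimum of the degrees $d$ at which some estimator $\hat\sigma(H_u)\in\{\pm1\}^n$, based on one link, has $|\rho(\hat\sigma,\sigma)|\ge1/\log n$ with probability at least $1/2$.

Lemma 6 shows that $d_n^*=\Theta(n)$ when $k\ge4$. Constants $c,C$ may depend on $f$ and on other fixed parameters, and $n$ is always sufficiently large.

### 2.2 Local hyperedge differential privacy

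In each round of a *local protocol*, all nodes broadcast simultaneously. Node $v$ draws its message, independently of the others, from a distribution determined by $H_v$ and the earlier rounds. Private memory adds no power, since a node can resample its state given its link and the transcript. Public coins are part of the transcript $\pi$. Given these coins,

$$P(\pi\mid H)=\prod_{v\in\mathcal V}\phi_v(\pi,H_v),\tag{1}$$

where $\phi_v$ is the product of the conditional probabilities, or densities, of the messages of $v$. Message length and computation are unrestricted.

**Definition 4.** A local protocol is *$\epsilon$-hyperedge LDP* if $P(\pi\mid H)\le e^\epsilon P(\pi\mid H')$ whenever $H$ and $H'$ differ in one hyperedge.

A protocol is *single-reporter* if each potential hyperedge is assigned in advance to one of its members, and each node uses only the hyperedges assigned to it. Randomized response is an example.

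**Definition 5.** The *leakage* $\Lambda$ of a protocol is the total variation distance between the law of $\pi$ given $\sigma$ and its law in the null model, averaged over $\sigma$.

If $\Lambda\to0$, every estimator based on $\pi$ has $\rho(\hat\sigma,\sigma)\to0$ in probability. Even detecting that communities exist is then impossible.

## 3 Locally Private Community Detection on $h$-uniform Hypergraphs

### 3.1 Converse

**Theorem 1.** *Let $k\ge4$, fix $0<\gamma\le1/4$, and suppose that*

$$d\,e^{\epsilon/2}\le n^{k/2-1-\gamma}.\tag{2}$$

*Then an $\epsilon$-hyperedge LDP protocol has $\Lambda\le n^{-\gamma/2}$ in each of the following cases.*

- *(a) $d\le n^{1-\gamma}$ and there are at most $c\log n$ rounds, where $c=c(f,\gamma)>0$.*
- *(b) $d\le(1-\gamma)d_n^*$ and the number of rounds is bounded by a constant.*
- *(c) $d\le(1-\gamma)d_n^*$ and the protocol is single-reporter, with any number of rounds.*

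*Proof.* See Appendix A. ∎

### 3.2 Link-based Mechanism

For a hypergraph $H$ with parameters $(d,p)$ and a vector $z\in\{\pm1\}^n$, node $v$ can compute

$$Y_v(z;H)=\frac1{d\,\hat f_k\binom{h-1}{k-1}}\sum_{w\ni v}\big(\mathbf 1\{w\in H\}-p\big)\sum_{\substack{B\subseteq w\setminus\{v\}\\|B|=k-1}}z^B .\tag{3}$$

By Lemma 2, this estimates $\sigma_v\,\rho(z,\sigma)^{k-1}$.

**Mechanism 1.**

1. Put $d_1=(1+\gamma/2)d_n^*$ and $d_2=\gamma d_n^*/2$. Publicly and independently assign each potential hyperedge to part $i\in\{1,2\}$ with probability $d_i/d$, and otherwise discard it. This gives hypergraphs $H^1$ and $H^2$.
2. Each $v\ne1$ computes the estimate $y^v\in\{\pm1\}^n$ of Lemma 6(iii) from $H^1_v$. It broadcasts a random sign $z_v$ with mean $\nu(y^v_1-\bar y^v)$, where $\nu=\min(\epsilon,1)/(5h)$. Set $z_1=1$.
3. Each $v$ broadcasts $\hat\sigma_v=\operatorname{sign}\big(Y_v(z;H^2)+\mathrm{Lap}(h/(\epsilon d_2|\hat f_k|))\big)$.

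**Theorem 2.** *Let $k\ge4$ and fix $\gamma>0$. If $d\ge(1+\gamma)d_n^*$ and $\epsilon\ge n^{-1/(2k)}$, then the two-round Mechanism 1 is $\epsilon$-hyperedge LDP and achieves exact recovery.*

*Proof.* See Appendix B. ∎

Since $d_n^*=\Theta(n)$, Theorems 1(b) and 2 give the sharp threshold.

**Corollary 1.** *Let $k\ge6$, fix $R\ge2$ and $\gamma>0$, and let $n^{-1/(2k)}\le\epsilon\le(k-4-\gamma)\log n$. With $R$ rounds, exact recovery under $\epsilon$-hyperedge LDP is possible if $d\ge(1+\gamma)d_n^*$. If $d\le(1-\gamma)d_n^*$, every such protocol has $\Lambda\to0$.*

**Remark 1.** The threshold corresponds to $\Theta(n^2)$ hyperedges, whatever $h$ and $k$ are. For $k\ge6$ this is below the statistical-algorithm barrier of [3]. There is no conflict, because the estimator in Step 2 uses exhaustive search.

### 3.3 Iterative Mechanism

For $k=2$ we use a noisy power method in the spirit of [8], [18].

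**Mechanism 2.**

1. Let $R=\lceil3\log n/\log\log n\rceil+1$ and $d_0=\log^2n$. Publicly thin the hypergraph to degree $hRd_0$. Give each potential hyperedge $w$ a public uniform mark $(t,v,u)$, with $t\in[R]$ and distinct $v,u\in w$. Draw a public uniform $z\in\{\pm1\}^n$.
2. In round $t$, let $y$ be $z$ centered and scaled so that $\bar y=0$ and $\|y\|_\infty=1$. Node $v$ sums $y_u$ over its hyperedges with marks $(t,v,u)$, adds $\mathrm{Lap}(1/\epsilon)$, and broadcasts the result as the new $z_v$.
3. Output $\operatorname{sign}(z)$.

**Theorem 3.** *If $k=2$, $\epsilon>0$ is constant and $d\ge\log^3n$, then Mechanism 2 is $\epsilon$-hyperedge LDP and achieves exact recovery.*

*Proof.* See Appendix C. ∎

Theorems 1(a), 2 and 3 give the dichotomy.

**Corollary 2.** *Consider protocols with constant $\epsilon$ and $o(\log n)$ rounds. If $k=2$, exact recovery is possible at degree $\log^3n$. For every other kernel it is possible at degree $O(n)$ and impossible at degree $n^{1-\gamma}$, for every fixed $\gamma\in(0,1)$.*

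### 3.4 Sampling and Randomized Response Mechanisms

For comparison, two mechanisms of [1] extend to all kernels by standard arguments.

**Theorem 4.** *For every kernel and constant $\epsilon>0$, there is a $C$ such that at $d=C\log n$ exact recovery is achieved both by an $\epsilon$-hyperedge DP curator and by randomized response with budget at most $(h-1)\log n$.*

*Proof.* See Appendix D. ∎

**Remark 2.** At this degree, Theorem 1 forces $\epsilon\ge(k-2-o(1))\log n$ for all protocols with $o(\log n)$ rounds and for all single-reporter protocols. When $k=h$, randomized response is thus optimal among them up to a factor $(h-1)/(h-2)+o(1)$.

## 4 Conclusion

Removing the curator costs at most a polylogarithmic factor in the degree when communities are visible in pairs. Otherwise it costs a factor $n^{1-o(1)}$. For $k\ge6$, recovery in a fixed number of rounds becomes possible exactly when one node can begin it alone.

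Our converses concern pure DP. They leave open protocols that use both shared hyperedges and more than $c\log n$ rounds, and the exact location of the threshold when $k=4$.

## Appendix A: Proof of Theorem 1

### A.1 Derivatives of the transcript distribution

Condition on the public coins. A *profile* is a vector $\lambda\in[0,1]^{\mathcal W}$. Under $\mathbb E_\lambda$, the labels are uniform and $w$ occurs with probability $p(1+\lambda_wf_w)$. The all-zero profile is the null model and the all-one profile is the block model.

For $F\subseteq\mathcal W$ and a function $\Gamma$ of $H$, put $f_F=\prod_{w\in F}f_w$ and

$$D_F\Gamma(H)=\sum_{F_1\subseteq F}(-1)^{|F\setminus F_1|}\,\Gamma\big((H\setminus F)\cup F_1\big).$$

Then $\|D_F\Gamma\|_\infty\le2^{|F|}\|\Gamma\|_\infty$. Expectations are multilinear in the hyperedge probabilities. Hence, for a direction $\xi\in[0,1]^{\mathcal W}$ and $\xi^F=\prod_{w\in F}\xi_w$,

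$$\frac1{j!}\frac{\partial^j}{\partial s^j}\mathbb E_{\lambda+s\xi}[\Gamma\mid\sigma]=\sum_{|F|=j}p^j\xi^Ff_F\,\mathbb E_{\lambda+s\xi}[D_F\Gamma\mid\sigma].\tag{4}$$

For a protocol $\Pi$, define $r_F=D_FP(\pi\mid\cdot)(H)/P(\pi\mid H)$. This is a signed sum of $2^{|F|}$ likelihood ratios. Each ratio is at most $e^{|F|\epsilon}$ and has mean one given $H$. For $|F|=|F'|=\ell$ it follows that

$$|r_F|\le(2e^\epsilon)^\ell,\qquad\mathbb E\big[|r_Fr_{F'}|\;\big|\;H\big]\le(4e^\epsilon)^\ell .\tag{5}$$

By (1), each ratio involves only the set $V(F)$ of nodes covered by $F$:

$$\frac{P(\pi\mid H')}{P(\pi\mid H)}=\prod_{u\in V(F)}\frac{\phi_u(\pi,H'_u)}{\phi_u(\pi,H_u)},\qquad H'=(H\setminus F)\cup F_1 .\tag{6}$$

Define

$$Z_\ell=\sum_{|F|=\ell}p^\ell\xi^Ff_F\,r_F,\qquad\beta_\Pi(\ell)=\sup_{\lambda,\xi}\big(\mathbb E_\lambda Z_\ell^2\big)^{1/2}.$$

Apply (4) with $j=1$ to $\Gamma=P(\pi\mid\cdot)$, integrate from the null model to the block model, and sum absolute values over $\pi$. This gives

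$$\Lambda\le\beta_\Pi(1).\tag{7}$$

We work in two regimes. "Sizes" means the sizes of all node sets and the orders of all derivatives used below.

- **Regime I:** $d\le n^{1-\gamma}$, and sizes are $O(n^\kappa)$ with $\kappa=\gamma/(100h)$.
- **Regime II:** $k\ge6$, $d\le(1-\gamma)d_n^*$, $|U|=1$, and sizes are bounded.

If $k=4$, then (2) implies $d\le n^{1-\gamma}$. In both regimes $d=O(n)$, and the quantity $M$ of Lemma 1 satisfies $M\max(1,|U|)\le n^{\gamma/8}$. Put $\zeta=dn^{1-k/2}$, so that $e^\epsilon\zeta^2\le n^{-2\gamma}$ by (2). We abbreviate the norm $\|\cdot\|_{n^{-1/2},\emptyset}$ of Lemma 1 as $\|\cdot\|_*$. That lemma gives

$$\sum_{w_1,\dots,w_j}p^j\|\sigma^Sf_{w_1}\cdots f_{w_j}\|_*\le n^{-|S|/2}(M\zeta)^j .\tag{8}$$

### A.2 Three estimates

**Claim 1.** *In either regime, if $\lambda$ is supported on $\mathcal W_U$, then every function $\Gamma$ of $H$ satisfies*

$$|\mathbb E_\lambda[\sigma^S\Gamma]|\le3n^{-|S|/2}\|\Gamma\|_\infty .$$

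*Proof.* Assume $S\ne\emptyset$ and $\|\Gamma\|_\infty=1$. Expand $s\mapsto\mathbb E_{s\lambda}[\sigma^S\Gamma]$ at $s=0$, with Lagrange remainder of order $L=\lceil2|S|/\gamma\rceil$.

At $s=0$ the labels and $H$ are independent. Since $|\mathbb Eg|\le\|g\|_*$, equations (4) and (8) bound the Taylor polynomial at $s=1$ by

$$n^{-|S|/2}\sum_{j<L}(2M\zeta)^j\le2n^{-|S|/2}.$$

By (4), Lemma 7 and the second bound of Lemma 1, the remainder is at most

$$2\sum_{F\subseteq\mathcal W_U,\ |F|=L}(2p)^L\|\sigma^Sf_F\|_{\theta,U}\le2\big(2M|U|d\theta^{k-1}\big)^L\le n^{-\gamma L/4}\le n^{-|S|/2}.\qquad∎$$

**Claim 2.** *Let $\psi$ be a function of $H_U$ and the transcript of $\Pi$, and let $\Gamma=\mathbb E[\psi\mid H]$. In either regime, for every profile and every $L\ge1$,*

$$|\mathbb E_\lambda[\sigma^S\psi]|\le4n^{-|S|/2}\|\Gamma\|_\infty+\|\psi\|_\infty\,\beta_\Pi(L).$$

*Proof.* Write $\lambda=\lambda'+\xi$, with $\lambda'$ supported on $\mathcal W_U$ and $\xi$ supported outside it. Expand $s\mapsto\mathbb E_{\lambda'+s\xi}[\sigma^S\Gamma]$ at $s=0$, with remainder of order $L$.

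Apply Claim 1 to $D_F\Gamma$ and each Fourier term of $\sigma^Sf_F$. By (8), the Taylor polynomial is at most

$$3\|\Gamma\|_\infty\sum_{|F|<L}(2p)^{|F|}\|\sigma^Sf_F\|_*\le4n^{-|S|/2}\|\Gamma\|_\infty .$$

If $F$ avoids $\mathcal W_U$, changing the hyperedges of $F$ does not change $H_U$, so $D_F\Gamma=\mathbb E[r_F\psi\mid H]$. The remainder therefore equals $\mathbb E_{\lambda'+s\xi}[\sigma^S\psi Z_L]$ for some $s\in[0,1]$. Its absolute value is at most $\|\psi\|_\infty\beta_\Pi(L)$. ∎

**Claim 3.** *Let $\Pi$ have budget $\epsilon'=\epsilon+O(1)$. Suppose that, for all profiles, all $|F|=|F'|=\ell$ and all $|S|\le2h\ell$,*

$$|\mathbb E_\lambda[\sigma^Sr_Fr_{F'}]|\le4(4e^{\epsilon'})^\ell n^{-|S|/2}+n^{-7\ell}.\tag{9}$$

*Then, in either regime, $\beta_\Pi(\ell)\le n^{-\gamma\ell/2}$.*

*Proof.* Expand $Z_\ell^2$, and expand each $f_Ff_{F'}$ in Fourier terms. By (8) and (9),

$$\mathbb E_\lambda Z_\ell^2\le4(4e^{\epsilon'})^\ell(M\zeta)^{2\ell}+(Cdn)^{2\ell}n^{-7\ell}\le n^{-\gamma\ell}.\qquad∎$$

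### A.3 Part (a)

Let $K=\lceil2(2k+7)/\gamma\rceil$. We show by induction that every $t$-round protocol with budget $\epsilon$ satisfies

$$\beta_\Pi(\ell)\le n^{-\gamma\ell/2}\qquad\text{for }1\le\ell\le n^\kappa K^{-t}.\tag{10}$$

For $t=0$ we have $r_F=0$. For $t\ge1$, fix $F,F'$ and let $U=V(F\cup F')$. By (6), $r_Fr_{F'}$ depends only on the first $t-1$ rounds, on $H_U$, and on the last messages of the nodes of $U$. The law of those last messages is determined by the first $t-1$ rounds and $H_U$.

Averaging over them gives a function $\psi$ of $H_U$ and the transcript of a $(t-1)$-round protocol with budget $\epsilon$. By (2) and (5), $\|\psi\|_\infty\le n^{2k\ell}$ and $\|\Gamma\|_\infty\le(4e^\epsilon)^\ell$.

Apply Claim 2 in Regime I with $L=K\ell$. By the induction hypothesis, its last term is at most $n^{2k\ell-\gamma K\ell/2}\le n^{-7\ell}$. Thus (9) holds, and Claim 3 gives (10). All estimates are uniform in $t$. Part (a) follows from (7), with $c=\kappa/\log K$.

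### A.4 Part (b)

Part (a) covers $k=4$, so we work in Regime II. Now a few links together may determine the labels, and Claim 2 is available only for one link. We therefore remove speakers one at a time.

A protocol has *type $(t,j)$* if it consists of $t$ rounds followed by one round in which only $j$ prescribed nodes speak. Let $\mathsf P(t,j)$ be the following statement:

> For all fixed $\ell$ and $C$ and all large $n$, every protocol of type $(t,j)$ with budget $\epsilon+C$ has $\beta_\Pi(\ell)\le n^{-\gamma\ell/2}$.

The statement $\mathsf P(0,0)$ is trivial.

**Adding one speaker.** Assume $\mathsf P(t,j)$. We prove (9) for a protocol of type $(t,j+1)$ with budget $\epsilon'=\epsilon+O(1)$.

The product $r_Fr_{F'}$ is a signed sum of $4^\ell$ terms $X$, each a product of two likelihood ratios. Fix one term. Then $0\le\mathbb E[X\mid H]\le e^{\ell\epsilon'}$. By (6), $X=\prod_ug_u$, where $u$ ranges over the nodes of $V(F\cup F')$ that speak at some point. Node $u$ can compute $g_u$ when it sends its last message.

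A prefix of the transcript is $\epsilon'$-DP, and so is that prefix followed by one message of the next round. Hence one hyperedge changes the conditional probability of a message by a factor of at most $e^{2\epsilon'}$. Consequently,

$$0\le g_u\le G:=e^{4\ell\epsilon'(t+1)}=n^{O(1)}.$$

Let each such $u$ append to its last message a random sign $y_u$ with mean $g_u/(2G)$. Later messages ignore these signs. Both values of a sign have probability in $[1/4,3/4]$, so the new protocol has the same type and budget at most $\epsilon'+h\log3$. Moreover,

$$X=\mathbb E\Big[\prod_u2Gy_u\ \Big|\ \pi,H\Big].$$

Choose a speaker $u_0$ of the final round. Deleting its final message, with any appended sign, leaves a protocol of type $(t,j)$ and does not increase the budget. Averaging $\prod_u2Gy_u$ over that message gives a function $\psi$ of the remaining transcript and $H_{u_0}$. It satisfies $\|\psi\|_\infty\le(2G)^{2h\ell}$ and $\mathbb E[\psi\mid H]=\mathbb E[X\mid H]$.

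Claim 2 with $U=\{u_0\}$, together with $\mathsf P(t,j)$, gives for every fixed $L$

$$|\mathbb E_\lambda[\sigma^SX]|\le4e^{\ell\epsilon'}n^{-|S|/2}+(2G)^{2h\ell}n^{-\gamma L/2}.$$

Taking $L$ large and summing over the $4^\ell$ terms proves (9). Claim 3 then gives $\mathsf P(t,j+1)$.

**Completing a round.** Assume $\mathsf P(t,j)$ for every fixed $j$, and consider a protocol of type $(t+1,0)$. Fix $F,F'$. By (6), silencing the nodes outside $V(F\cup F')$ in the last round does not change $r_Fr_{F'}$. The resulting protocol has type $(t,j)$ with $1\le j\le2h\ell$, and we have just proved (9) for such protocols. Claim 3 gives $\mathsf P(t+1,0)$.

Thus $\mathsf P(R,0)$ holds for every fixed $R$, and (7) proves part (b).

### A.5 Part (c)

Let $\mathrm{Hel}^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2$. We use an inequality of Jayram [15], in the form applied in [13]. If distributions $P_b$, indexed by $b\in\{0,1\}^n$, factor as $P_b(\pi)=\prod_vq_v(\pi,b_v)$, then for an absolute constant $C$

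$$\mathrm{Hel}^2(P_{\mathbf 0},P_{\mathbf 1})\le C\sum_v\mathrm{Hel}^2(P_{\mathbf 0},P_{e_v}).\tag{11}$$

Fix $\sigma$, and let $P_b$ be the transcript law for the profile that equals $b_v$ on the hyperedges assigned to $v$. Different nodes use independent data, so $P_b$ factors.

Let $\xi$ be the indicator of the hyperedges assigned to $v$. By (4), the score of the transcript along the path $s\xi$ is $\mathbb E[Z_1\mid\pi,\sigma]$. Cauchy–Schwarz and Jensen's inequality give

$$\mathbb E_\sigma\mathrm{Hel}^2(P_{\mathbf 0},P_{e_v})\le\frac18\int_0^1\mathbb E_{s\xi}Z_1^2\,ds .$$

The profile $s\xi$ is supported on one link. Apply Claim 1 to $\Gamma=\mathbb E[r_{\{w\}}r_{\{w'\}}\mid H]$, and then use (5) and the second bound of Lemma 1:

$$\mathbb E_{s\xi}Z_1^2\le12e^\epsilon\sum_{w,w'\ni v}p^2\|f_wf_{w'}\|_{n^{-1/2},\{v\}}\le Ce^\epsilon d^2n^{1-k}.$$

The right side of (11) therefore has mean $O(n^{-2\gamma})$. Total variation is at most $\sqrt2\,\mathrm{Hel}$, so $\Lambda=O(n^{-\gamma})$. ∎

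## Appendix B: Proof of Theorem 2

**Privacy.** Given the public coins, a hyperedge is used in at most one round, by $h$ nodes. In the first round it changes each of their message probabilities by a factor of at most $(1+2\nu)/(1-2\nu)\le e^{\epsilon/h}$. In the second round, $Y_v$ has sensitivity at most $1/(d_2|\hat f_k|)$, so the factor is again at most $e^{\epsilon/h}$.

**First round.** By Lemma 6(iii), there is a constant $\eta>0$ such that each $v$ has $\sigma_v\rho(y^v,\sigma)\ge\eta$ with probability $1-o(1)$. We may assume that $v$ applies its estimator after a private random relabeling of the other nodes. Then $\mathbb E[y_1^v\mid\sigma]$ is the expected average of $y^v$ over the community of node 1, excluding $v$.

When $\bar\sigma=o(1)$, that average equals $\bar y^v+\sigma_1\rho(y^v,\sigma)+o(1)$. By Markov's inequality, all but a vanishing fraction of the labelings satisfy

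$$\sigma_1\,\mathbb E[\rho(z,\sigma)\mid\sigma]\ge\nu(\eta-o(1)).$$

Given $\sigma$, the $z_v$ are functions of independent variables, each of which affects at most $h$ of them. Each nonconstant component of the Hoeffding decomposition thus occurs in at most $h$ of the $z_v$. Cauchy–Schwarz gives $\operatorname{Var}(\langle z,\sigma\rangle\mid\sigma)\le hn$. Since $\nu\sqrt n\to\infty$, we obtain $|\rho(z,\sigma)|\ge\nu\eta/2$ with high probability.

**Second round.** Condition on $\sigma$, $H^1$ and $z$, and let $p_i=d_i/\binom{n-1}{h-1}$. The hyperedges outside $H^1$ belong to $H^2$ independently, with probabilities

$$\frac{p_2(1+f_w)}{1-p_1(1+f_w)} .$$

We have $p_1=O(n^{-2})$, and with high probability all degrees in $H^1$ are $O(n)$. The conditioning then shifts the mean of $Y_v$ by $O(1/n)$ and preserves the tail bound of Lemma 2. Hence, with high probability, for all $v$,

$$Y_v(z;H^2)=\sigma_v\,\rho(z,\sigma)^{k-1}+O(n^{-1/2}\log n).$$

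The first term has magnitude at least $cn^{-1/2+1/(2k)}$. All the Laplace variables are $O(\log n/(\epsilon n))$ with high probability. Therefore $\hat\sigma=\pm\sigma$. ∎

## Appendix C: Proof of Theorem 3

Each hyperedge enters one sum and changes it by at most one, which proves privacy.

Fix $\sigma$ with $\bar\sigma=o(1)$. The marked hyperedges can be coupled with independent Poisson counts, except with probability $O(p^2n^h)=o(1)$. Here $p$ is the value after thinning. The count of the mark $(t,v,u)$ has mean

$$\frac{d_0}{n-1}\big(1+\hat f_2\sigma_u\sigma_v+o(1)\big),$$

where the $o(1)$ term depends on $(u,v)$ only through $(\sigma_u,\sigma_v)$.

Let $\mu=\langle y,\sigma\rangle/n$. Given the past, the new $z_v$ are independent. Since $\bar y=0$,

$$\mathbb Ez_v=d_0\mu\big(\hat f_2\sigma_v+o(1)\big)+O(d_0/n).$$

By Bernstein's inequality, with probability at least $1-1/n$,

$$\|z-\mathbb Ez\|_\infty\le C\sqrt{d_0\log n},\qquad|\langle z-\mathbb Ez,\sigma-\bar\sigma\mathbf 1\rangle|\le C\sqrt{nd_0\log n}.$$

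Initially $|\mu|\ge1/(\sqrt n\log\log n)$ with high probability. Whenever this bound holds, the next value $\mu'$ satisfies

$$|\mu'|\ge\frac{c\,d_0|\mu|}{d_0|\mu|+\sqrt{d_0\log n}}\ge c'\min\big(1,|\mu|\sqrt{\log n}\big).$$

After $R-1$ rounds, $|\mu|\ge c'$. In the last round, the mean of every $z_v$ then dominates its deviation, so $\operatorname{sign}(z)=\pm\sigma$. ∎

## Appendix D: Proof of Theorem 4

Suppose both communities have at least $0.49n$ nodes. Let $\sigma'$ differ from $\sigma$ on a set $X$ of size $s$, where $1\le s\le n/2$. Then $f$ takes different values under $\sigma$ and $\sigma'$ on at least $csn^{h-1}$ hyperedges. There are two cases.

- The complement of $X$ has at least $n/10$ nodes from each community. Take one node of $X$ and $h-1$ outside nodes, in a pattern for which flipping that one label changes $f$.
- Otherwise, $X$ has at least $0.39n$ nodes of one community, and its complement has at least $0.4n$ nodes of the other. On these nodes $\sigma'$ is constant, while $\sigma$ realizes every pattern on $\Omega(n^h)$ hyperedges.

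For the kernel $\lambda f$ with $0<\lambda\le1$, the Bhattacharyya coefficient between the two hypergraph laws is thus at most $e^{-c\lambda^2sd}$. A posterior sample errs with probability at most $2\sum_{s\ge1}\binom nse^{-c\lambda^2sd}$. For $\lambda$ bounded away from zero, this is $o(1)$ when $d=C\log n$ and $C$ is large.

The curator keeps each hyperedge indicator with probability $\lambda$ and otherwise resamples it from the null model. This produces the kernel $\lambda f$. For small $\lambda$, one hyperedge changes the resulting posterior by a factor $e^{O(\lambda)}$. Sampling from it is therefore $\epsilon$-DP for a suitable constant $\lambda$.

Randomized response with flip probability $p$ has budget $\log((1-p)/p)\le(h-1)\log n$. It produces a block model of degree $(2-o(1))d$ with kernel $(\frac12-o(1))f$, so the same recovery bound applies. ∎

## Appendix E: Auxiliary Lemmas

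For $g(\sigma)=\sum_T\hat g(T)\sigma^T$, define $\|g\|_{\theta,U}=\sum_T|\hat g(T)|\,\theta^{|T\setminus U|}$.

**Lemma 1.** *Let $n^{-1/2}\le\theta\le1$, $j\ge1$ and $M=C\big(j(1+|S|+|U|)\big)^h$. Then*

$$\sum_{w_1,\dots,w_j\in\mathcal W}p^j\|\sigma^Sf_{w_1}\cdots f_{w_j}\|_{\theta,\emptyset}\le\theta^{|S|}(Mdn\theta^k)^j,$$

$$\sum_{w_1,\dots,w_j\in\mathcal W_U}p^j\|\sigma^Sf_{w_1}\cdots f_{w_j}\|_{\theta,U}\le(M|U|d\theta^{k-1})^j .$$

*Proof.* Draw $N$ independent uniform nodes, and let $O$ be the set of those drawn an odd number of times. Then

$$\theta^{|(O\triangle S)\setminus U|}=\theta^{|S\setminus U|}\prod_{v\in O}\omega_v ,$$

where $\omega$ equals $1$ on $U$, $1/\theta$ on $S\setminus U$, and $\theta$ elsewhere. Its average satisfies $\bar\omega\le\theta(1+|S|+|U|)$.

There are at most $N^N$ patterns of coincidences among the draws. A pattern with $b$ distinct nodes, $o$ of them of odd multiplicity, has $2(N-b)\ge N-o$. Its contribution to the expected product is at most $n^{b-N}\bar\omega^o\le\theta^{N-o}\bar\omega^o$. Hence

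$$\mathbb E\,\theta^{|(O\triangle S)\setminus U|}\le\theta^{|S\setminus U|}\big(N\theta(1+|S|+|U|)\big)^N .$$

For the first bound, enlarge the sum to all ordered $h$-tuples of nodes, and choose one Fourier term from each factor. This involves $N$ positions, with $kj\le N\le hj$. Now use $pn^h\le Cdn$.

For the second bound, require the first node of each tuple to lie in $U$. These nodes do not affect the norm. At least $(k-1)j$ positions remain, and $pn^{h-1}\le Cd$. ∎

From now on, $k\ge4$.

**Lemma 2.** *For fixed $z$ and $\sigma$, the statistic (3) has mean $\sigma_v\rho(z,\sigma)^{k-1}+O(|\bar\sigma|+1/n)$. For $0<s\le1$, it deviates from its mean by more than $s$ with probability at most $2e^{-cds^2}$.*

*Proof.* Sampling the other $h-1$ nodes with replacement changes the mean by $O(1/n)$. Fix the positions of $B$. A Fourier term of $f$ that uses a position outside $B\cup\{v\}$ contributes a factor $\bar\sigma$. The only other term has support $B\cup\{v\}$ and contributes $\hat f_k\sigma_v\rho(z,\sigma)^{k-1}$. The tail bound is Bernstein's inequality. ∎

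**Lemma 3.** *Let $1\le|U|\le n/2$, and let $\mathcal L_\sigma$ be the likelihood ratio of $H_U$ with respect to the null model. Let $\sigma,\sigma'$ agree on $U$. Let $\Delta$ be the largest absolute value among the averages of $\sigma_v$, $\sigma'_v$ and $\sigma_v\sigma'_v$ over $v\notin U$. Then*

$$\mathbb E_0[\mathcal L_\sigma\mathcal L_{\sigma'}]\le\exp\big(C|U|d\Delta^3+C|U|^2d/n\big).$$

*Proof.* The left side equals $\prod_{w\in\mathcal W_U}\big(1+\frac p{1-p}f_w(\sigma)f_w(\sigma')\big)$. Apply $1+x\le e^x$. Hyperedges with at least two nodes in $U$ contribute at most $C|U|^2d/n$ to the exponent.

For hyperedges with $w\cap U=\{u\}$, the average of $f_w(\sigma)f_w(\sigma')$ is within $O(1/n)$ of a polynomial in the three averages. Every monomial of this polynomial has degree at least $k-1\ge3$. ∎

In Lemmas 4–6, fix a node $u$. Since $f$ is even, we may normalize $\sigma_u=1$. Let $\sigma'$ be a sample from the posterior given $H_u$. Put $\rho=\rho(\sigma',\sigma)$ and $\tau=n^{-1/2}\log^2n$.

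**Lemma 4.** *For every $C_1$ there is an $\eta>0$ such that $\Pr(\tau\le|\rho|\le\eta)=n^{-\omega(1)}$ whenever $d\le C_1n$. If $C_1$ is small enough, one can take $\eta=1$.*

*Proof.* Let $\bar{\mathcal L}$ be the average of $\mathcal L_\sigma$ over $\sigma$. The triple $(H_u,\sigma,\sigma')$ has density $\mathcal L_\sigma\mathcal L_{\sigma'}/\bar{\mathcal L}$ with respect to a null link and independent uniform labelings.

The event $\bar{\mathcal L}<e^{-\log^2n}$ has probability at most $e^{-\log^2n}$. The event $\max(|\bar\sigma|,|\bar\sigma'|)>\tau$ has probability $n^{-\omega(1)}$. Outside these events, Lemma 3 and Hoeffding's inequality bound the probability of a given value $\rho=x$, for $|x|\ge\tau$, by

$$C\exp\big(\log^2n+Cd|x|^3-nx^2/3\big).$$

Choose $\eta$ so that $CC_1\eta\le1/6$, and sum over the at most $n+1$ values of $x$. ∎

**Lemma 5.** *Fix $\eta,K,\gamma',C_1>0$. Suppose that at degree $d\le C_1n$ some estimator based on $H_u$ has $|\rho(\hat\sigma,\sigma)|\ge\eta$ with probability at least $n^{-K}$. Then at degree $d+\gamma'n$ some estimator $y(H_u)$ has $\sigma_u\rho(y,\sigma)\ge\eta/2$ with probability $1-o(1)$.*

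*Proof.* We may assume $\hat\sigma$ is deterministic. Randomly split the larger link into links of degrees $d$ and $\gamma'n$. Given $\sigma$, these are independent up to total variation $O(n^{3-h})=o(1)$.

Generate the first link from independent uniform variables $x_w\in[0,1]$, including $w$ when $x_w\le p(1+f_w)$. Call $w$ a *candidate* if $x_w\le p\max(1+f)$. Divide the potential hyperedges at $u$ into $n$ groups of nearly equal size. Call an outcome *regular* if each group contains at most $\log^2n$ candidates and each node other than $u$ lies in at most $\log^2n$ candidates. These counts have bounded means, so regularity fails with probability $n^{-\omega(1)}$.

The labels and the groups form a product space with at most $2n$ coordinates. The regular outcomes on which $\hat\sigma$ succeeds have probability at least $n^{-K}/2$. By McDiarmid's inequality, with probability $1-o(1)$ the actual outcome is regular and within Hamming distance $n^{2/3}$ of one of them. The two links then differ in at most $2n^{2/3}\log^2n$ hyperedges.

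List $\pm\hat\sigma(H'_u)$ for all links $H'_u$ within this distance of the observed one. The list has size $e^{o(n)}$, and with high probability it contains a vector $z$ with $\sigma_u\rho(z,\sigma)\ge\eta-o(1)$.

Let $y$ maximize $Y_u(z;\cdot)$ over the list, using the second link. By Lemma 2 and a union bound, $\sigma_u\rho(y,\sigma)^{k-1}\ge\eta^{k-1}-o(1)$ with high probability. Since $k-1$ is odd, the claim follows. ∎

**Lemma 6.** *Fix $\gamma>0$.*

- *(i) $d_n^*=\Theta(n)$.*
- *(ii) If $d\le(1-\gamma)d_n^*$, then $\Pr(|\rho|\ge\tau)=n^{-\omega(1)}$.*
- *(iii) If $d=(1+\gamma)d_n^*$, there are a constant $\eta>0$ and an estimator $y(H_u)$ such that $\sigma_u\rho(y,\sigma)\ge\eta$ with probability $1-o(1)$.*

*Proof.* Suppose $\hat\sigma$ meets Definition 3, and put $\Sigma=\mathbb E[\sigma\sigma^\top\mid H_u]$. Then

$$\frac{n^2}{2\log^2n}\le\mathbb E[\hat\sigma^\top\Sigma\hat\sigma]\le n\,\mathbb E\|\Sigma\|_{\mathrm F}\le n^2(\mathbb E\rho^2)^{1/2}.\tag{12}$$

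(i) If $d/n$ is below a small constant, Lemma 4 gives $\mathbb E\rho^2\le2\tau^2$, which contradicts (12). If $d/n$ is a large constant, Lemma 2 shows that with high probability all $2^n$ statistics $Y_u(z;H)$ are within $1/4$ of their means. Their maximizer then has $|\rho(z,\sigma)|^{k-1}\ge1/2-o(1)$.

(ii) Take $\eta$ from Lemma 4 and fix $K$. If $\Pr(|\rho|\ge\eta)\ge n^{-K}$, apply Lemma 5 to the posterior sample, choosing a constant $\gamma'$ with $\gamma'n\le\gamma d_n^*/2$. For large $n$ this meets Definition 3 at a degree below $d_n^*$, a contradiction.

(iii) Thinning simulates any smaller degree, so (12) holds at degree $(1+\gamma/2)d_n^*$. With Lemma 4, it implies $\Pr(|\rho|\ge\eta)\ge1/n$ for a constant $\eta$. Apply Lemma 5 and rename the constant. ∎

**Lemma 7.** *In either regime of Appendix A, there is a $\theta\in[n^{-1/2},1]$ with $d\theta^{k-1}\le n^{-\gamma/2}$ such that*

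$$|\mathbb E_\lambda[\sigma^T\Gamma]|\le2\theta^{|T\setminus U|}\|\Gamma\|_\infty$$

*for every profile $\lambda$ supported on $\mathcal W_U$ and every function $\Gamma$ of $H$.*

*Proof.* Such a profile can be simulated from $H_U$ in the block model: keep indicator $w$ with probability $\lambda_w$, and otherwise draw it from the null model. It therefore suffices to prove $\mathbb E|\mu_T|\le2\theta^j$, where

$$\mu_T=\mathbb E[\sigma^T\mid H_U,\sigma_U],\qquad T\cap U=\emptyset,\qquad|T|=j\ge1 .$$

Fix $\sigma_U$ and put $N=n-|U|$.

*Regime I.* Let $\hat{\mathcal L}(T)$ be the Fourier coefficients of $\mathcal L_\sigma$ in the labels outside $U$. Then $\mathbb E|\mu_T|=\mathbb E_0|\hat{\mathcal L}(T)|$. Outside $U$, let the pairs $(\sigma_v,\sigma'_v)$ be independent, with uniform marginals and correlation $n^{-1/3}$. By Lemma 3,

$$\sum_Tn^{-|T|/3}\,\mathbb E_0\hat{\mathcal L}(T)^2=\mathbb E_{\sigma,\sigma'}\mathbb E_0[\mathcal L_\sigma\mathcal L_{\sigma'}]\le\mathbb E\,e^{C|U|d\Delta^3+o(1)} .$$

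Let $\Delta_0\le2$ be the largest deviation of the three averages from their means. Then $\Delta^3\le4/n+8\Delta_0^2$ and $\Pr(\Delta_0\ge s)\le6e^{-Ns^2/2}$. Since $|U|d=o(n)$, the right side above is at most $2$.

By symmetry among the sets of size $j$,

$$(\mathbb E|\mu_T|)^2\le\frac{2n^{j/3}}{\binom Nj}\le2\big(2jn^{-2/3}\big)^j .$$

As $2j\le n^{\gamma/4}$, we may take $\theta=n^{-1/3+\gamma/8}$. Then $d\theta^{k-1}\le d\theta^3\le n^{-5\gamma/8}$.

*Regime II.* Let $x=(\sigma_v\sigma'_v)_{v\ne u}$, where $\sigma'$ is the posterior sample. Let $e_j$ be the $j$th elementary symmetric polynomial. By symmetry, $\mathbb E\mu_T^2=\mathbb Ee_j(x)/\binom Nj$.

The power sums of $x$ equal $N$ or $\sum_vx_v$. Newton's identities therefore give

$$|e_j(x)|\le\Big(\Big|\sum_vx_v\Big|+\sqrt N\Big)^j .$$

Lemma 6(ii) now yields $\mathbb E\mu_T^2=O(\tau^j)$. We may take $\theta=n^{-0.24}$, since $d\theta^{k-1}\le d\theta^5=O(n^{-0.2})$ and $\gamma\le1/4$. ∎

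## References

[1] J. Zahedi Moghaddam and A. Nosratinia, "Differentially private community detection in $h$-uniform hypergraphs," arXiv:2512.12031, 2025.

[2] C. Kim, A. S. Bandeira and M. X. Goemans, "Stochastic block model for hypergraphs: Statistical limits and a semidefinite programming approach," arXiv:1807.02884, 2018.

[3] V. Feldman, W. Perkins and S. Vempala, "On the complexity of random satisfiability problems with planted solutions," *STOC*, 2015.

[4] M. Seif, D. Nguyen, A. Vullikanti and R. Tandon, "Differentially private community detection for stochastic block models," *ICML*, 2022.

[5] V. Cohen-Addad, A. Epasto, H. Kaplan, H. Komlós and S. Lattanzi, "An efficient private algorithm for community detection," arXiv:2606.14540, 2026.

[6] O. Klopp and I. Zadik, "Node-private community detection in stochastic block models," arXiv:2604.09078, 2026.

[7] J. Hehir, A. Slavković and X. Niu, "Consistent spectral clustering of network block models under local differential privacy," arXiv:2105.12615, 2021.

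[8] V. Suppakitpaisarn and S. Mukherjee, "Locally differentially private graph clustering via the power iteration method," preprint, 2025.

[9] B. Mandal and S. Nandy, "Privacy utility trade offs for parameter estimation in degree heterogeneous higher order networks," arXiv:2602.03948, 2026.

[10] Z. Qin, T. Yu, Y. Yang, I. Khalil, X. Xiao and K. Ren, "Generating synthetic decentralized social graphs with local differential privacy," *CCS*, 2017.

[11] T. Eden, Q. C. Liu, S. Raskhodnikova and A. Smith, "Triangle counting with local edge differential privacy," arXiv:2305.02263, 2023.

[12] X. Chen and P. Peng, "The power of interaction in locally edge-private subgraph counting," arXiv:2611.05038, 2026.

[13] M. Braverman, A. Garg, T. Ma, H. L. Nguyen and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," *STOC*, 2016.

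[14] R. Dudeja and D. Hsu, "Statistical-computational trade-offs in tensor PCA and related problems via communication complexity," *Annals of Statistics*, 2024.

[15] T. S. Jayram, "Hellinger strikes back: A note on the multi-party information complexity of AND," *APPROX–RANDOM*, 2009.

[16] D. Kunisky, A. S. Wein and A. S. Bandeira, "Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio," arXiv:1907.11636, 2019.

[17] R. Ahlswede, P. Gács and J. Körner, "Bounds on conditional probabilities with applications in multi-user communication," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1976.

[18] M. Hardt and E. Price, "The noisy power method: A meta algorithm with applications," *NeurIPS*, 2014.
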